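# Optimal Value Estimation for Reinforcement Learning with Function Approximation: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Before paying for a near-optimal policy, one would like to know what it is worth. Lee et al. (2021) showed that a fast estimate of the optimal value $V^*$ would improve online model selection, and asked whether estimating $V^*$ is easier than learning a policy in reinforcement learning. We answer this question for linear MDPs with online access. When the features available at each state form an ellipsoid in $\mathbb R^d$, estimating $V^*$ to accuracy $\epsilon$ takes $\widetilde\Theta(d^{3/2}/\epsilon^2+d^2/\epsilon)$ episodes, while learning takes $\widetilde\Theta(d^2/\epsilon^2)$. These rates hold up to powers of the horizon $H$, once $H\gtrsim\log d$. The estimator is computationally efficient and needs no simulator, coverage condition or distributional assumption.

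We also show that no geometry permits a larger saving. For control-affine features and any symmetric convex control set of effective dimension $\kappa$, the leading cost of learning is $d\kappa/\epsilon^2$, and that of estimation lies between $d\sqrt\kappa/\epsilon^2$ and $d\kappa/\epsilon^2$. Balls attain one end and boxes the other. Over all linear MDPs, the two problems have the same leading rate, including in $H$.

## 1 INTRODUCTION

Reinforcement learning (RL) with function approximation is expensive. Even in a $d$-dimensional linear Markov decision process (MDP), finding an $\epsilon$-optimal policy can take order $d^2/\epsilon^2$ episodes (Wagenmaker et al., 2022b). Many decisions, however, depend on a single number, the optimal value $V^*$. It tells us whether a deployed policy can be improved, whether more actuators would help, and whether a candidate model should be abandoned.

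Lee et al. (2021) made the last use precise. Their model selection algorithm pays a $T^{2/3}$ regret rate in general, but recovers the $\sqrt T$ rate if $V^*$ is known. It also has improved instance-dependent guarantees if $V^*$ can be estimated quickly. They knew of no such estimator in RL, and closed by asking whether one exists.

There are two obstacles. First, $V^*$ is defined by $H$ nested maximizations, and each one turns estimation noise into bias. Second, the relevant states may be reachable only by a good policy, so collecting the data might require the very learning that we hope to avoid. Existing fast estimators are for bandits, which have one maximization and no states to reach.

**Our contributions.** We study linear MDPs whose features are affine in a $k$-dimensional control.

- For Euclidean controls, we estimate $V^*$ from $\widetilde O(H^6(d\sqrt k/\epsilon^2+d^2/\epsilon))$ episodes, whereas learning needs $\Omega(dk/\epsilon^2)$. To our knowledge, this is the first polynomial separation between the two problems in online RL with general horizon and unknown dynamics.
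- The first term is necessary for every $k$, and the second is necessary when $k\asymp d$ (Section 5). In particular, the rate $d/\epsilon^2$ that is achievable for a bandit on the ball does not extend to RL.
- For every symmetric convex control set, we characterize the leading cost of learning and show that estimation saves at most the square root of the effective control dimension. For boxes it saves only logarithmic factors (Section 6).

The upper bound uses a new exploration procedure whose overhead is $d^2/\epsilon$. Our lower bound shows that this dependence on $d$ is optimal.

## 2 RELATED WORK

**Value Estimation in Bandits.** Kong and Valiant (2018) showed that the quality of the best predictor can be estimated before that predictor can be learned. Foster et al. (2019), Kong et al. (2020) and Lee et al. (2023) developed the idea for contextual bandits, under assumptions on the context distribution.

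The closest results concern linear bandits. Maiti et al. (2026) estimate the optimal value on the unit ball with $O(d/\epsilon^2)$ adaptive samples. A recent preprint (arXiv:2612.11476) gives the rates $d/\epsilon^2$ for the ball and cross-polytope, and $d^2/(\epsilon^2\log d)$ for the cube. Our Theorem 3 extends that last lower bound to MDPs with the optimal horizon factor.

We use two classical tools from functional estimation: cross products of independent estimates (Bickel and Ritov, 1988) and moment matching (Lepski et al., 1999; Cai and Low, 2011).

**Exploration in Linear MDPs.** Following Jin et al. (2020), the minimax regret was shown to be $\widetilde\Theta(d\sqrt{H^3T})$ for large $T$ (Zhou et al., 2021; Agarwal et al., 2023; He et al., 2023). Averaging the returns of these algorithms estimates $V^*$ at the learning rate. With a simulator, sparse sampling removes the dependence on the state space at a cost exponential in $H$ (Kearns et al., 2002).

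Our exploration procedure follows Wagenmaker et al. (2022a,b) in repeatedly halving the reachable uncertainty with first-order bounds. Their reward-free guarantee has overhead $d^{9/2}H^6/\epsilon$. We also borrow uncertainty-weighted regression (Zhou and Gu, 2022), subsampled bonuses (Wang et al., 2020), and barrier potentials for online row sampling (Cohen et al., 2016). The new step is a bonus determined by $\widetilde O(d)$ visited states, together with a change of measure that charges only a logarithm for each of them.

## 3 SETTING

An episodic MDP has state space $\mathcal S$, control set $\mathcal U$, horizon $H$, rewards $r_h\in[0,1]$, transitions $P_h$ and initial state $s_1$. A random initial state can be handled by prepending one step. We write $V^\pi$ for the expected return of a policy $\pi$, and $V^*=\sup_\pi V^\pi$. We assume the usual measurability conditions and break ties by fixed measurable rules.

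The MDP is *linear* if, for known features with $\|\phi_h(s,u)\|\le1$,
$$P_h(\cdot\mid s,u)=\langle\phi_h(s,u),\mu_h(\cdot)\rangle,\qquad r_h(s,u)=\langle\phi_h(s,u),\theta_h\rangle .$$
The unknown parameters satisfy $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\sup|f|$.

**Definition 1.** Let $\mathcal U\subset\mathbb R^k$ be an origin-symmetric convex body, with $k\le d$. A linear MDP is *control-affine over $\mathcal U$* if
$$\phi_h(s,u)=\phi_h(s,0)+\Phi_h(s)u$$
for matrices $\Phi_h(s)\in\mathbb R^{d\times k}$.

The dependence on $s$ is arbitrary. Let $B^k$ denote the Euclidean unit ball. The case $\mathcal U=B^d$ covers all linear MDPs in which the features available at each state form a possibly degenerate ellipsoid.

For a positive definite $\Lambda$, the *width* of a state at step $h$ is
$$\omega_{h,\Lambda}(s)=\max_{u\in\mathcal U}\|\phi_h(s,u)\|_{\Lambda^{-1}},$$
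and a maximizer is a *widest control*. Widths are positive, because transitions have mass one and so features are nonzero. The letters $c,C$ denote universal positive constants. The notation $\widetilde O$ hides polylogarithmic factors in $d,H,1/\epsilon,1/\delta$.

**Problem Statement.** The learner knows the features and runs episodes from $s_1$ with adaptively chosen policies. Let $N_{\rm est}(\mathcal U)$ be the least number of episodes that suffices, on every control-affine MDP over $\mathcal U$, to output $\widehat V$ with $|\widehat V-V^*|\le\epsilon$ with probability at least $0.9$. Define $N_{\rm learn}(\mathcal U)$ in the same way for outputting a policy with $V^{\hat\pi}\ge V^*-\epsilon$. Our goal is to compare the two.

## 4 VALUE ESTIMATION APPROACH

We present the estimator, Cover-Split-Backup (CSB), for $\mathcal U=B^k$. We then describe its exploration routine, which applies to any control set.

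### 4.1 Algorithm

**Algorithm 1: CSB$(\epsilon,\delta)$**

1. Set $\eta=\epsilon/(3H^2)$, $t=\log(4dH/(\eta\delta))$, $\beta=C(t(k+t))^{1/4}$ and $\widehat V_{H+1}=0$.
2. For $h=H,\dots,1$:
   - Run $\mathrm{Cover}(h,\beta,\eta,\delta/(4H))$ twice, independently. Each run returns step-$h$ records $(\phi_i,r_i,s_i')$.
   - For run $b\in\{1,2\}$, using only its own records, compute
   $$\Lambda^{(b)}=\tfrac2dI+\sum_i\phi_i\phi_i^\top,\qquad \hat w^{(b)}=(\Lambda^{(b)})^{-1}\sum_i\phi_i\big(r_i+\widehat V_{h+1}(s_i')\big).$$
   - Define
   $$\widehat V_h(s)=\operatorname{clip}_{[0,H-h+1]}\Big(\langle\phi_h(s,0),\hat w^{(1)}\rangle+\sqrt{\langle\Phi_h(s)^\top\hat w^{(1)},\Phi_h(s)^\top\hat w^{(2)}\rangle_+}\Big).\tag{1}$$
3. Return $\widehat V_1(s_1)$.

The exact backup has the form $\langle\phi_h(s,0),w\rangle+\|p\|$, with $p=\Phi_h(s)^\top w$. Suppose each coordinate of $p$ is estimated with error of size $\omega$. The norm of the estimate can then exceed $\|p\|$ by $\omega\sqrt k$. Choosing a control with one estimate and evaluating it with another, as in double Q-learning, can fall short by the same amount. Formula (1) never chooses a control, and its error is about $\omega k^{1/4}$.

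The function $\widehat V_h$ need not be the value of any policy. The recursion can still continue, because a linear MDP backs up every bounded function to a linear one.

### 4.2 Exploration with a compressible bonus

A *buffer* is a pair of matrices $(M,\Gamma)$, both initially $I/d$. To insert a vector $x\ne0$:

1. Add $xx^\top$ to $M$, and let $\ell=\|x\|_{\Gamma^{-1}}^2$.
2. If now $\|x\|^2_{M^{-1}}<\ell/4$, subtract $2xx^\top/\ell$ from $M$ and add it to $\Gamma$. We call this a *transfer*.

Thus $\Lambda=M+\Gamma=\frac2dI+\sum xx^\top$ is the usual Gram matrix. We use $\Lambda$ for regression and $\Gamma$ for bonuses. Note that the transferred matrix does not depend on the length of $x$.

Fix a large constant $C_0$, and then a large constant $C_1$. Let $N$ be the least positive integer satisfying the first condition below, and define $\iota$ and $\gamma$ from it:
$$N\ge C_1\Big(\frac{d\beta^2\mathcal L^2}{\eta^2}+\frac{d^2H^2\mathcal L^4}{\eta}\Big),\quad \mathcal L=\log\frac{3dHN}{\eta\delta},\quad \iota=C_0d\mathcal L^2,\quad\gamma=9\sqrt\iota .$$

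**Algorithm 2: Cover$(h,\beta,\eta,\delta)$**

For each $g\le h$, set $W_g\equiv1$ and create an empty dataset and a buffer $(M_g,\Gamma_g)$. Write $\Lambda_g=M_g+\Gamma_g$ and $\omega_g=\omega_{g,\Gamma_g}$. Repeat the following at most $N$ times.

1. Set $V_h=\min\{1,\beta\omega_h\}$. For $g=h-1,\dots,1$, use dataset $g$ to compute
$$\hat w_g=\Lambda_g^{-1}\sum_i\frac{\phi_iV_{g+1}(s_i')}{\sigma_i^2},\qquad V_g(s)=\operatorname{clip}_{[0,W_g(s)]}\Big(\max_u\langle\phi_g(s,u),\hat w_g\rangle+\gamma\omega_g(s)\Big).$$
Let $\pi_g(s)$ attain this maximum.
2. If $V_1(s_1)\le\eta$, stop.
3. Otherwise, if $V_1(s_1)\le W_1(s_1)/2$, start a new *epoch*: set $W\leftarrow V$ and reset the datasets and buffers for all $g<h$.
4. Otherwise, run one episode for each $g\le h$. In that episode, follow $\pi$ until step $g$, reaching a state $s$, and play the widest control for $\Gamma_g$. Add $(\phi,r,s',\sigma)$ from that step to dataset $g$, and insert $\phi/\sigma$ into buffer $g$. Here $\sigma^2=1$ if $g=h$, and
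$$\sigma^2=\max\{W_g(s)+\eta,\ \gamma\omega_g(s)\}\quad\text{if }g<h.$$

Return dataset $h$.

The routine never reads the successor states in dataset $h$. Conditional on the rest of the run, they are therefore independent draws from their transition distributions.

## 5 MAIN RESULT

The first ingredient is that Cover makes the expected width small under every policy.

**Lemma 1.** Let $\beta\ge1$ and $\eta,\delta\in(0,1)$. Cover uses at most $HN$ episodes. With probability at least $1-\delta$, its final matrix $\Lambda_h$ satisfies
$$\sup_\pi\mathbb E^\pi\min\{1,\beta\,\omega_{h,\Lambda_h}(s_h)\}\le\eta .$$

In the definition of $N$, the $1/\eta^2$ term scales with $\beta^2$, which CSB sets to about $\sqrt k$. The cost of learning to navigate appears only in the $1/\eta$ term.

**Theorem 1.** Let $\mathcal U=B^k$.

(a) For $\epsilon\in(0,H]$, CSB satisfies $|\widehat V_1(s_1)-V^*|\le\epsilon$ with probability at least $1-\delta$, using
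$$\widetilde O\Big(H^6\Big(\frac{d\sqrt k}{\epsilon^2}+\frac{d^2}{\epsilon}\Big)\Big)\text{ episodes.}$$

(b) If $d\ge C$, $H\ge C\log d$ and $\epsilon\le c$, then
$$N_{\rm est}\ge c\Big(\frac{d\sqrt k}{\epsilon^2\log(d/\epsilon)}+\frac{dk}{\epsilon}\Big),\qquad N_{\rm learn}\ge c\,\frac{dk}{\epsilon^2}.$$

For $k=d$, the bounds match for every $\epsilon\le c$, up to logarithms and powers of $H$. Estimation is then cheaper than learning by a factor $\min\{\sqrt d,1/\epsilon\}$. The two terms correspond to the two obstacles in the introduction.

CSB performs polynomially many linear algebra operations and widest-control computations. Each of the latter is a trust-region subproblem.

| Control set ($k=d$) | Learning | $V^*$ in a linear bandit (prior work) | $V^*$ in a linear MDP |
|---|---|---|---|
| Cross-polytope | $d$ | $d$ | $d$ |
| Ball | $d^2$ | $d$ | $d^{3/2}$ |
| Box | $d^2$ | $d^2$ | $d^2$ |
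| Effective dimension $\kappa$ | $d\kappa$ | | between $d\sqrt\kappa$ and $d\kappa$ |

*Table 1: Coefficients of $1/\epsilon^2$, omitting logarithms and powers of $H$. The MDP entries follow from Theorems 1–3.*

### 5.1 Proofs

We prove part (a) and the leading term of the estimation lower bound here. Lemmas 1 and 4 and the remaining lower bounds are proved in Appendix A.

We use a standard consequence of barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 2.** For every $h$, there is a probability measure $\nu_h$ with $P_h(\cdot\mid s,u)\le2d\,\nu_h$ for all $s,u$.

*Proof.* Choose a basis of the span of the features, consisting of features, whose absolute determinant is at least half the supremum. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. Let $\nu_h$ be the average of the transition distributions of the basis elements. ∎

#### 5.1.1 Proof of Theorem 1(a)

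Let $\Delta_h(s)=\widehat V_h(s)-\max_u(r_h+P_h\widehat V_{h+1})(s,u)$. Fix $h$. Condition on the runs for later steps, and on the two runs for step $h$ apart from their returned successor states.

**Lemma 3.** For each fixed $s$, let $\omega=\max_b\omega_{h,\Lambda^{(b)}}(s)$. With probability at least $1-e^{-t}$, we have $|\Delta_h(s)|\le H\min\{1,\beta\omega\}$.

*Proof.* Let $w=\theta_h+\int\widehat V_{h+1}d\mu_h$, so that $\|w\|\le H\sqrt d$. The errors
$$e_b=\hat w^{(b)}-w=(\Lambda^{(b)})^{-1}\Big(\sum_i\phi_i\xi_i-\tfrac2dw\Big)$$
are independent. Here the $\xi_i$ are independent, centered and bounded by $H$. Since $\|\frac2dw\|_{(\Lambda^{(b)})^{-1}}\le\sqrt2H$, Hoeffding's inequality gives the sub-Gaussian bound
$$\|\langle x,e_b\rangle\|_{\psi_2}\le CH\|x\|_{(\Lambda^{(b)})^{-1}}\quad\text{for every fixed }x.\tag{2}$$

By symmetry of $\mathcal U$, both $\phi_h(s,0)$ and every $\Phi_h(s)u$ with $u\in\mathcal U$ have $(\Lambda^{(b)})^{-1}$-norm at most $\omega$. Put $p=\Phi_h(s)^\top w$ and $E_b=\Phi_h(s)^\top e_b$. With probability at least $1-e^{-t}$, all of the following hold, where $\alpha=CH\omega\sqrt t$:
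$$|\langle\phi_h(s,0),e_1\rangle|\le\alpha,\quad|\langle p,E_b\rangle|\le\alpha\|p\|,\quad\|E_1\|\le CH\omega\sqrt{k+t},\quad|\langle E_1,E_2\rangle|\le\alpha\|E_1\|.$$
The third bound applies (2) on a $1/2$-net of the sphere in $\mathbb R^k$. The fourth applies (2) conditionally on $E_1$.

Let $y=\sqrt{\langle p+E_1,p+E_2\rangle_+}$ and $\zeta=\big|y-\|p\|\big|$. Then
$$\zeta\,(y+\|p\|)\le2\alpha\|p\|+\alpha\|E_1\|.$$
Since $y+\|p\|\ge\max\{\|p\|,\zeta\}$, it follows that
$$\zeta\le2\alpha+\sqrt{\alpha\|E_1\|}\le CH\omega\,(t(k+t))^{1/4}.$$
The exact backup lies in $[0,H-h+1]$. Clipping therefore cannot increase the error, and it caps the error at $H$. ∎

Let $\mathcal B_h$ be the random set of states at which this bound fails, and let $\nu_0$ be the point mass at $s_1$. Fubini's theorem gives $\mathbb E\,\nu_{h-1}(\mathcal B_h)\le e^{-t}$. By Markov's inequality and Lemma 2, except with probability $2de^{-t}/\eta=\delta/(2H)$,
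$$\sup_\pi\mathbb P^\pi(s_h\in\mathcal B_h)\le2d\,\nu_{h-1}(\mathcal B_h)\le\eta .$$
Combining this with Lemma 1 for all $2H$ runs, with probability at least $1-\delta$,
$$\sup_\pi\mathbb E^\pi\sum_h|\Delta_h(s_h)|\le3H^2\eta=\epsilon.\tag{3}$$

Telescoping along an optimal policy bounds $V^*-\widehat V_1(s_1)$ by the left side of (3). Telescoping along the policy that is greedy for $r_h+P_h\widehat V_{h+1}$ does the same for $\widehat V_1(s_1)-V^*$. The number of episodes is at most $2H^2N$, which has the stated order. ∎

#### 5.1.2 Proof of the leading lower bound

We prove a version that also serves Section 6. Suppose $1\le j\le d/16$ and a linear map $A$ satisfies
$$0.95\,B^j\subseteq A\,\mathcal U\subseteq B^j.\tag{4}$$
Write $x=Au$ and $m=\lfloor d/(16j)\rfloor$, so that $d/32\le mj\le d/16$. For the ball, take a coordinate projection with $j=\min\{k,\lfloor d/16\rfloor\}$.

**Proposition 1.** Under (4) and the conditions on $d,H,\epsilon$ in Theorem 1(b),
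$$N_{\rm est}(\mathcal U)\ge \frac{c\,d\sqrt j}{\epsilon^2\log(d/\epsilon)}.$$

Our instances are built from two components.

- A *tree* lets the learner select one of at most $d/16$ leaves in $O(\log d)$ steps. Fix a linear functional $\lambda$ with $\lambda(\mathcal U)=[-1,1]$. Each node moves to its children with probabilities $(1\pm\lambda(u))/2$. These two numbers, placed in coordinates reserved for that node, are its feature.
- A *coin* moves to a winning state with probability $\frac12+\langle\psi(u),\vartheta\rangle$, and otherwise to a zero-reward sink. Here $\psi$ is linear and $\|\psi(u)\|\le1$. The winning state pays $1$ once. The feature is $(1,\psi(u))/\sqrt2$. If all coins share $\vartheta$, then $\|\int f\,d\mu\|^2\le2+8\|\vartheta\|^2$ for $|f|\le1$.

States at which the control has no effect get one-hot features.

A bandit learner can estimate one norm cheaply by repeating a few measurements. The tree lets us place $j$ different norms on the same $2j$ parameters, and the next lemma shows that a few measurements cannot check them all. The construction resembles the vector-in-subspace problem (Raz, 1999).

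**Lemma 4.** There are orthogonal $j\times j$ matrices $O_1,\dots,O_j$ with the following property. Let
$$R_s=\begin{pmatrix}0&O_s\\O_s^\top&0\end{pmatrix}.$$
A learner adaptively chooses a bounded number of vectors $a_i\in\mathbb R^{2j}$ with $\sum_i\|a_i\|^2\le T$, and observes $\langle a_i,z\rangle$ plus independent standard Gaussian noise. Let $\mathbb P_0$ be the law of its transcript when $z\sim\mathcal N(0,I)$, and $\mathbb P_s$ the law when $z\sim\mathcal N(0,I+R_s/2)$. Then
$$\sum_{s=1}^j\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le16T^2 .$$

*Proof of Proposition 1.* Consider a successful estimator using $n$ episodes.

First suppose $j<C\log d$. Use a tree with $\lfloor d/16\rfloor$ fair coins that ignore the control. Some coin is visited $O(n/d)$ times in expectation. Raising its mean by $3\epsilon$ changes the transcript by $O(n\epsilon^2/d)$ in KL divergence. Hence $n\ge cd/\epsilon^2$, which suffices. From now on, assume $j\ge C\log d$.

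*Instances.* The leaves are coins indexed by $(b,s)\in[m]\times[j]$. Block $b$ has parameter $z_b=(y_b,y_b')\in\mathbb R^{2j}$. Coin $(b,s)$ wins with probability
$$\frac12+a\Big\langle x,\frac{y_b+O_sy_b'}{\sqrt2}\Big\rangle,\qquad a=\frac{40\epsilon}{\sqrt j}.$$
This corresponds to $\psi=e_b\otimes(x,O_s^\top x)/\sqrt2$ and $\vartheta=a(z_1,\dots,z_m)$.

Under the null prior, the $z_b$ are independent standard Gaussians. Alternative $(b,s)$ changes the covariance of $z_b$ to $I+R_s/2$. This changes the covariance of $(y_b+O_sy_b')/\sqrt2$ from $I$ to $\frac32I$. By Gaussian concentration, the following hold with probability at least $0.99$ under the relevant prior.

- Every $\|z_b\|\le2\sqrt j$. All winning probabilities then lie in $[1/4,3/4]$ and $\|\vartheta\|^2\le m/16$, so the instance is a valid linear MDP.
- Under the null, every $\|y_b+O_sy_b'\|/\sqrt2\le1.05\sqrt j$. Thus $V^*\le\frac12+42\epsilon$.
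- Under an alternative, the designated norm is at least $1.2\sqrt j$. By (4), $V^*\ge\frac12+45.6\epsilon$.

*Gaussian observations.* Let $\tau^{-2}=32\log(200n)$. Given $Y=\langle\psi,\vartheta\rangle+\tau\xi$ with $\xi\sim\mathcal N(0,1)$, simulate a coin that wins with probability $\operatorname{clip}_{[0,1]}(\frac12+Y)$. On the event above, its mean is off by at most $\mathbb E(|\tau\xi|-\frac14)_+\le1/(100n)$.

Run the estimator on this simulation and compare its output with $\frac12+44\epsilon$. The result is a test based on Gaussian observations, with error at most $0.12$ under each prior.

*One block.* Under the null, some block $b$ receives at most $n/m$ queries in expectation. Simulate all other blocks internally, and reject the null if the test requests more than $10n/m$ queries to block $b$. This adds at most $0.1$ to the null error and nothing to the other errors.

After dividing observations by $\tau$, Lemma 4 applies with $T=10na^2/(m\tau^2)$. For every $s$, the total variation distance between $\mathbb P_0$ and $\mathbb P_s$ is at least $0.66$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\ge0.8$. Therefore $16T^2\ge0.8j$, and
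$$n\log(200n)\ge c\,mj^{3/2}/\epsilon^2\ge c'd\sqrt j/\epsilon^2 .\qquad∎$$

### 5.2 Applications

**Fast Rates for $V^*$.** With a budget of $n$ episodes, Theorem 1 gives error
$$\widetilde O\big(H^3d^{1/2}k^{1/4}/\sqrt n+H^6d^2/n\big).$$
This is an RL estimator of the two-term kind postulated in Assumption 2 of Lee et al. (2021). For comparison, any algorithm with regret $\mathcal R\sqrt T$ on this class has $\mathcal R\gtrsim\sqrt{dk}$, by Theorem 1(b) and online-to-batch conversion.

**Gaps Between Policy Classes.** Let $\Pi_1,\dots,\Pi_L$ be orthogonal projections of $\mathbb R^k$. Let $V_i^*$ be the optimal value when controls are confined to the range of $\Pi_i$. Replacing $\Phi_h$ by $\Phi_h\Pi_i$ in (1) leaves the proof unchanged. With confidence parameter $\delta/L$, the same episodes therefore estimate every $V_i^*$ and every gap $V_i^*-V_{i'}^*$, at a polylogarithmic cost in $L$.

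## 6 GEOMETRY-DEPENDENT BOUNDS

We now ask whether another control set could give a larger advantage than the ball.

**Definition 2.** With $G\sim\mathcal N(0,I_k)$, the *effective dimension* of $\mathcal U$ is
$$\kappa(\mathcal U)=\sup\Big\{\big(\mathbb E\max_{u\in\mathcal U}\langle Au,G\rangle\big)^2:\ A\in\mathbb R^{k\times k},\ A\,\mathcal U\subseteq B^k\Big\}.$$

We always have $2/\pi\le\kappa\le k$. Balls and boxes have $\kappa\asymp k$, and cross-polytopes have $\kappa\asymp\log(2k)$.

**Theorem 2.** Let $\mathcal U$ be any symmetric convex body. Suppose $d\ge C$, $H\ge C\log d$ and $\epsilon\le c$. Then
$$N_{\rm learn}\ge c\,\frac{d\kappa}{\epsilon^2},\qquad N_{\rm est}\ge c\,\frac{d\sqrt\kappa}{\epsilon^2\log(d/\epsilon)},$$
and both quantities are $\widetilde O\big(H^6(d\kappa/\epsilon^2+d^2/\epsilon)\big)$.

To leading order, estimation never removes the factor $d$, and at best it replaces $\kappa$ by $\sqrt\kappa$. The next result shows that it may save almost nothing.

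**Theorem 3.** Let $\mathcal U=[-1,1]^k$. If $d\ge C$, $H\ge4$ and $\epsilon\le cH/\log(dH)$, then
$$N_{\rm est}\ge c\,\frac{dkH^3}{\epsilon^2\log(dH)}.$$

These instances have known rewards and remain hard when controls are restricted to the vertices of the box. For $k=d$ and small $\epsilon$, the bound matches the $\widetilde O(d^2H^3/\epsilon^2)$ cost of learning a general linear MDP (Agarwal et al., 2023; He et al., 2023). Hence no estimator valid for all linear MDPs has a leading error coefficient smaller than the optimal regret coefficient by more than logarithmic factors.

## 7 CONCLUSION

Estimating $V^*$ can be polynomially easier than learning a policy in online RL. In control-affine linear MDPs, the saving depends on the shape of the control set and is at most the square root of its effective dimension. For ellipsoidal feature sets, we obtained the rate in both $d$ and $\epsilon$, including the cost of exploration.

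Several questions remain. We have not optimized the factor $H^6$, and the lower bounds for the ball need a logarithmic horizon. For $k\ll d$, our bounds on the exploration term are $dk/\epsilon$ and $d^2/\epsilon$. We also do not know which geometric quantity determines where a general control set falls between $\sqrt\kappa$ and $\kappa$.

## A OMITTED PROOFS

### A.1 Proof of Lemma 1

Let $D=8d\log(2+N/\eta)$. Between resets, a buffer receives at most $N$ vectors, each of squared norm at most $1/\eta$.

**Lemma 5.** Between resets, $\Gamma$ is nondecreasing and $\Gamma\preceq\Lambda$. Both the number of transfers and the sum of $\min\{1,\ell\}$ over insertions are at most $D$.

*Proof.* Consider the potential $\log\det M+\log\det\Gamma$. Let $q=\|x\|^2_{M^{-1}}$, computed after adding $xx^\top$. That addition raises the potential by $-\log(1-q)\ge q$. If there is no transfer, this is at least $\ell/4$.

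A transfer multiplies $\det\Gamma$ by $3$ and $\det M$ by $1-2q/\ell>1/2$. It therefore keeps $M$ positive definite and raises the potential by more than $1/4$. Finally, $M,\Gamma\preceq\Lambda$ and $\operatorname{tr}\Lambda\le2+N/\eta$, so the total increase is at most $D/4$. ∎

Call functions $W_1,\dots,W_h:\mathcal S\to[0,1]$ an *envelope* if $P_gW_{g+1}(s,u)\le W_g(s)$ for all $g<h$ and all $s,u$. An envelope satisfies $\mathbb E^\pi W_g(s_g)\le W_1(s_1)$ for every policy.

**Lemma 6.** With probability at least $1-\delta/2$, at every iteration both $W$ and $V$ are envelopes, and
$$|\langle\phi_g(s,u),\hat w_g\rangle-P_gV_{g+1}(s,u)|\le\gamma\omega_g(s)\quad\text{for all }g<h,\ s,\ u.\tag{5}$$

*Proof.* We always have $V\le W$. For $g<h$ this is due to clipping, and for $g=h$ it holds because $\Gamma_h$ never decreases. If $W$ is an envelope and (5) holds, then both $W_g$ and the unclipped expression for $V_g$ dominate $P_gV_{g+1}$. Hence $V$ is also an envelope.

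The initial $W$ is an envelope. It therefore suffices to fix $g<h$, condition on the history at the start of an epoch whose $W$ is an envelope, and bound the probability that (5) fails during that epoch.

*Step 1: fixing the bonus.* For $I\subseteq[N]$ with $|I|\le D$, let $F_I$ be the following event: at some iteration of the epoch, the transfers made so far in this epoch in buffer $g+1$ occurred exactly at the iterations in $I$, and (5) fails at step $g$.

Define a modified process. At the start of the epoch, draw independent states $y_i\sim\nu_g$ for $i\in I$. In the episode of iteration $i$ assigned to step $g+1$, use $y_i$ as the state at step $g+1$. Leave everything else unchanged. By Lemma 2, the law $\widetilde{\mathbb P}_I$ of this process satisfies
$$\mathbb P(F_I)\le(2d)^{D}\,\widetilde{\mathbb P}_I(F_I).\tag{6}$$

Work in the modified process, conditional on $(y_i)_{i\in I}$. A transfer at a state adds $2\phi\phi^\top/\|\phi\|^2_{\Gamma^{-1}}$ to $\Gamma$, where $\phi$ is the feature of the widest control there. The update thus depends only on that state and on $\Gamma$. Applying these updates at the $y_i$, in order, gives a fixed matrix $\Gamma^I$.

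At an iteration witnessing $F_I$, we have $\Gamma_{g+1}=\Gamma^I$. If $g+1=h$, this determines $V_{g+1}$. Otherwise, $V_{g+1}$ belongs to the fixed family
$$f_w(s)=\operatorname{clip}_{[0,W_{g+1}(s)]}\Big(\max_u\langle\phi_{g+1}(s,u),w\rangle+\gamma\omega_{g+1,\Gamma^I}(s)\Big),\qquad\|w\|\le dN/\eta .$$
This family is $1$-Lipschitz in $w$. It therefore has a sup-norm $\eta/(2N)$-net of size $e^{O(d\mathcal L)}$.

*Step 2: concentration.* The episodes assigned to step $g$ were not modified. Fix $f$ with $0\le f\le W_{g+1}$. For the records in dataset $g$, the variables $\xi_i=f(s_i')-P_gf(s_i,u_i)$ are martingale differences bounded by $1$. Their conditional variances are at most
$$P_gW_{g+1}(s_i,u_i)\le W_g(s_i)\le\sigma_i^2.$$

Fix also $a\in\mathbb R^d$. Let $\alpha_i=\langle a,\phi_i\rangle/\sigma_i^2$ when this lies in $[-1,1]$, and let $\alpha_i=0$ otherwise. We use $e^x\le1+x+x^2$ for $|x|\le1$, together with Ville's inequality. Except with probability $e^{-\iota}$, at all times,
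$$\sum_i\alpha_i\xi_i\le\sum_i\alpha_i^2\sigma_i^2+\iota .$$

Write $\Lambda$ for the current $\Lambda_g$, and let $S_f=\sum_i\phi_i\xi_i/\sigma_i^2$. Since $\Lambda$ dominates every earlier $\Gamma_g$ in the epoch, $\gamma\|\phi_i\|_{\Lambda^{-1}}\le\sigma_i^2$. So whenever $\|a\|_\Lambda\le\gamma$, no $\alpha_i$ is truncated, and
$$\langle a,S_f\rangle\le\|a\|_\Lambda^2+\iota.\tag{7}$$

Take a union bound over $f$ in the net from Step 1, and over $a$ in a net of the ball of radius $\sqrt{d\iota}$ with mesh $\frac12\sqrt{\iota/(2+N/\eta)}$. There are $e^{O(d\mathcal L)}$ such pairs.

If $S_f\ne0$, some net point $a$ lies within $\Lambda$-distance $\sqrt\iota/2$ of $\sqrt\iota\,\Lambda^{-1}S_f/\|S_f\|_{\Lambda^{-1}}$. For this point, (7) gives
$$\tfrac12\sqrt\iota\,\|S_f\|_{\Lambda^{-1}}\le\tfrac94\iota+\iota .$$
Passing from a net function to $V_{g+1}$ changes each $\xi_i$ by at most $\eta/N$. It therefore changes $\|S_f\|_{\Lambda^{-1}}$ by at most $(\eta/N)\sqrt{N/\eta}\le1$. The ridge bias contributes at most $\sqrt2$. Hence
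$$\Big\|\hat w_g-\int V_{g+1}d\mu_g\Big\|_\Lambda\le6.5\sqrt\iota+1+\sqrt2\le\gamma .$$
This implies (5), because $\Gamma_g\preceq\Lambda$. We conclude that $\widetilde{\mathbb P}_I(F_I)\le e^{O(d\mathcal L)-\iota}$.

*Step 3: union bound.* There are at most $(N+1)^D$ sets $I$, at most $H$ steps, and at most $1+\log_2(1/\eta)$ epochs. By (6), the total failure probability is $e^{O(d\mathcal L^2)-\iota}$. This is at most $\delta/2$ for large $C_0$. ∎

It remains to show that Cover stops. Work on the event of Lemma 6, and consider an iteration that runs episodes. With $v=W_1(s_1)$, we have $v>\eta$ and $V_1(s_1)>v/2$. By (5) and $V_g\le W_g$,
$$V_g(s)\le P_gV_{g+1}(s,\pi_g(s))+2\min\{W_g(s),\gamma\omega_g(s)\}.$$

Let $\ell_g(s)=\min\{1,\omega_g(s)^2/\sigma^2\}$, where $\sigma$ is the weight that a step-$g$ record at $s$ would receive. The definition of the weights gives
$$V_h\le\beta\sqrt{\ell_h},\qquad\min\{W_g,\gamma\omega_g\}\le\gamma\sqrt{(W_g+\eta)\ell_g}.$$
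The second inequality is immediate if $\ell_g=1$. Otherwise, it follows from $\min\{x,y\}^2\max\{x,y\}\le xy^2$ with $x=W_g+\eta$ and $y=\gamma\omega_g$.

Let $Z=\ell_h+H^{-1}\sum_{g<h}\ell_g\in[0,2]$, evaluated at this iteration's records, and let $\bar Z$ be its conditional mean. Unroll the recursion along $\pi$, and apply Cauchy–Schwarz with $\mathbb E^\pi[W_g+\eta]\le2v$. This gives
$$v/2<\beta\sqrt{\bar Z}+2\gamma H\sqrt{2v\bar Z},\qquad\text{so}\qquad\bar Z\ge\min\Big\{\frac{\eta^2}{16\beta^2},\frac{\eta}{128\gamma^2H^2}\Big\}.$$

By Lemma 5, the sum of $Z$ over the whole run is at most $(2+\log_2(1/\eta))D$. For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Applying this conditionally to $Z/2$ shows that, with probability at least $1-\delta/2$,
$$\sum\bar Z\le2\sum Z+4\log(2/\delta)=O(d\mathcal L^2).$$
The number of iterations, including changes of epoch, is therefore $O\big(d\mathcal L^2(\beta^2/\eta^2+\gamma^2H^2/\eta)\big)$. This is less than $N$ for large $C_1$.

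So Cover stops with $V_1(s_1)\le\eta$. Since $V$ is an envelope and $\Gamma_h\preceq\Lambda_h$, the lemma follows. ∎

### A.2 Proof of Lemma 4

*Choosing the matrices.* Draw the $O_s$ independently from Haar measure. For unit vectors $x,y,w\in\mathbb R^j$, the sum $\sum_sw_s\langle x,O_sy\rangle$ is sub-Gaussian with variance proxy $1/j$. It exceeds $4$ with probability at most $e^{-8j}$.

Take a $1/6$-net of the sphere of size at most $13^j$. Since $13^{3j}e^{-8j}<1$, some choice of matrices keeps this trilinear form at most $4$ on the net, and hence at most $8$ on the sphere. For that choice,
$$\sum_s\langle x,R_sy\rangle^2\le64\|x\|^2\|y\|^2\quad\text{for all }x,y\in\mathbb R^{2j}.\tag{8}$$

*The likelihood ratio.* Condition on the learner's randomness, and pad with zero queries to a fixed length. Let $Y$ be the observations, and let $X=X(Y)$ have rows $a_i^\top$. Under the prior $\mathcal N(0,\Sigma)$, integrating out $z$ shows that the transcript density at $Y$ equals the $\mathcal N(0,I+X\Sigma X^\top)$ density at $Y$. Put
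$$F=(I+XX^\top)^{-1/2}X,\quad\tilde Y=(I+XX^\top)^{-1/2}Y,\quad v=F^\top\tilde Y,\quad G=F^\top F,\quad Q_s=\tfrac12FR_sF^\top.$$

We have $\|Q_s\|\le1/2$. For $|q|\le1/2$, we have $\log(1+q)\le q$ and $(1+q)^{-1}-1\le-q+2q^2$. Therefore
$$\begin{aligned}2\log\frac{d\mathbb P_0}{d\mathbb P_s}&=\log\det(I+Q_s)+\tilde Y^\top\big((I+Q_s)^{-1}-I\big)\tilde Y\\&\le\tfrac12\operatorname{tr}\big(R_s(G-vv^\top)\big)+\tfrac12v^\top R_sGR_sv .\end{aligned}$$

Under $\mathbb P_0$, the posterior of $z$ is $\mathcal N(v,I-G)$. The law of total covariance gives $\mathbb E_0vv^\top=\mathbb E_0G$. The trace term thus has mean zero, however the queries were chosen.

Also, $\operatorname{tr}G\le\|X\|_F^2\le T$, and so $\mathbb E_0\|v\|^2\le T$. Diagonalizing $G$ and applying (8),
$$\sum_s\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le\tfrac14\cdot64\,\mathbb E_0\big[\operatorname{tr}(G)\|v\|^2\big]\le16T^2 .\qquad∎$$

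### A.3 Remaining lower bounds in Theorem 1

Keep $j$, $m$ and $x=Au$ from Section 5.1.2. Let $z_1,\dots,z_m$ be independent and uniform on $\{\pm j^{-1/2}\}^j$.

**Lemma 7.** Let $p:[-1,1]\to[1/4,3/4]$ be $a$-Lipschitz. Suppose a learner makes at most $n$ adaptive queries $(b,x)$ with $\|x\|\le1$, each returning a Bernoulli variable with mean $p(\langle x,z_b\rangle)$. Then its transcript $\mathcal T$ satisfies $I(z;\mathcal T)\le22na^2/j$.

*Proof.* By independence of the coordinates and convexity of KL divergence,
$$I(z;\mathcal T)\le\sum_{b,l}I(z_{bl};\mathcal T\mid z_{-bl})\le\sum_{b,l}\mathbb E_z\mathrm{KL}(\mathbb P_z\|\mathbb P_{z^{bl}}),$$
where $z^{bl}$ flips one sign. By the chain rule, each query contributes at most $\sum_l\frac{16}3(2a|x_l|/\sqrt j)^2\le22a^2/j$ to this sum. ∎

**Learning.** This argument uses only (4). The first step moves to a uniformly random $b\in[m]$, which is a coin with winning probability $\frac12+4\epsilon\langle x,z_b\rangle$.

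Let $\bar x_b$ be the mean of $x$ at $b$ under the output policy, and put $Y=\frac1m\sum_b\langle\bar x_b,z_b\rangle\in[-1,1]$. An $\epsilon$-optimal policy has $Y\ge0.95-0.25=0.7$. A successful learner therefore has $\mathbb EY\ge1/2$. On the other hand, Cauchy–Schwarz, Pinsker's inequality and independence give
$$(\mathbb EY)^2\le\frac1m\sum_b\mathbb E\big\|\mathbb E[z_b\mid\mathcal T]\big\|^2\le\frac2{mj}\sum_{b,l}I(z_{bl};\mathcal T)\le\frac{2I(z;\mathcal T)}{mj}.$$
By Lemma 7,
$$N_{\rm learn}\ge c\,mj^2/\epsilon^2\ge c'dj/\epsilon^2.\tag{9}$$

**The term $dk/\epsilon$.** Here $A\,\mathcal U=B^j$. If $j\le C$, the bound $cd/\epsilon^2$ from the proof of Proposition 1 suffices. So assume $j>C$.

A tree leads to $m$ gates. Gate $b$ enters lock $b$ with probability $3\epsilon$, and otherwise enters the sink. At each of $q=\lceil C\log j\rceil$ steps, the learner stays in the lock with probability $(1+\langle x,z_b\rangle)/2$ and otherwise enters the sink. Each lock uses the feature $(1,x)/\sqrt2$ in its own coordinates. For $|f|\le1$, this gives $\|\int f\,d\mu\|^2\le4m+1\le d$.

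In world $0$ there is no reward, so $V^*=0$. In world $b$, the end of lock $b$ pays $1$, so $V^*=3\epsilon$. The two worlds produce identical observations until lock $b$ is completed. A successful estimator must therefore complete each given lock with probability at least $0.8$ in world $0$.

Let $n_0=\lfloor c_0j^2\rfloor$ for a small constant $c_0$, and suppose $n\le mn_0/(1200\epsilon)$. Choose a gate $b$ that is visited at most $n/m$ times in expectation in world $0$. Stop the learner if it exceeds $10n/m$ visits, which happens with probability at most $0.1$. The expected number of entries into lock $b$ is then at most $n_0/40$.

Now clip the survival probabilities of lock $b$ to $[1/4,3/4]$. The original and clipped processes can be coupled until a control with $|\langle x,z_b\rangle|>1/2$ is played in that lock. In the clipped process, each of the following events has probability at most $0.1$.

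1. The learner takes more than $n_0$ steps in the lock. This is unlikely because the expected number of steps is at most $4n_0/40$.
2. The learner completes the lock. This has probability at most $n_0(3/4)^q$.
3. One of the first $n_0$ controls in the lock has $|\langle x,z_b\rangle|>1/2$.

For the third event, simulate everything outside lock $b$ internally. If $z_b$ were independent of the transcript, Hoeffding's inequality would bound the probability by $2n_0e^{-j/8}$. Lemma 7 and the data processing inequality therefore bound the true probability by
$$\frac{6n_0/j+\log2}{j/8-\log(2n_0)}\le0.1 .$$

So the original learner completes lock $b$ with probability at most $0.4$, a contradiction. Hence $N_{\rm est}\ge cmj^2/\epsilon\ge c'dk/\epsilon$. Together with Proposition 1 and (9), this proves Theorem 1(b). ∎

### A.4 Proof of Theorem 2

*Lower bounds.* By Fact 1 in Appendix B, condition (4) holds for some $j\ge c\kappa$. It always holds for $j=1$, and coordinate projections preserve it. Since $\kappa\le d$, we may take $j\asymp\kappa$ with $j\le d/16$. Proposition 1 and (9) give the two claims.

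*Upper bound.* Run Algorithm 1 with one dataset per step and $\beta=C(\sqrt\kappa+\sqrt t)$. Replace (1) by the clipped value of $\max_u\langle\phi_h(s,u),\hat w\rangle$, and let $\hat\pi_h(s)$ attain the maximum.

Fix $s$ and set $A=(\Phi_h(s)^\top\Lambda^{-1}\Phi_h(s))^{1/2}$. Then $A\,\mathcal U\subseteq\omega B^k$, where $\omega=\omega_{h,\Lambda}(s)$. By (2), the increments of $u\mapsto\langle\Phi_h(s)u,\hat w-w\rangle$ have $\psi_2$-norm at most $CH\|A(u-u')\|$. Fact 2 and Definition 2, together with (2) at $x=\phi_h(s,0)$, give
$$\max_u|\langle\phi_h(s,u),\hat w-w\rangle|\le H\beta\omega$$
with probability at least $1-e^{-t}$.

On this event, both $|\Delta_h(s)|$ and $|\widehat V_h(s)-(r_h+P_h\widehat V_{h+1})(s,\hat\pi_h(s))|$ are at most $H\min\{1,\beta\omega\}$. The argument leading to (3) then shows that $\widehat V_1(s_1)$ is within $\epsilon$ of both $V^*$ and $V^{\hat\pi}$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

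### A.5 Proof of Theorem 3

We combine the absorbing-state construction of Zhou et al. (2021) with moment matching. Let
$$j=\min\{k,\lfloor d/16\rfloor\},\quad m=\lfloor d/(16j)\rfloor,\quad H_0=\lfloor H/4\rfloor,\quad K=2\lceil2\log(100dH)\rceil,$$
and set $a=C\epsilon K/H\le1/4$. Only the first $j$ coordinates of the control are used.

*Instances.* The first step draws a uniform context $b\in[m]$. At each of the next $H_0$ steps $h$, control $u$ at context $b$ enters an absorbing state with probability
$$\frac1H\Big(\frac12+\frac aj\langle u,z_{hb}\rangle\Big),\qquad z_{hb}\in[-1,1]^j .$$
Otherwise a new uniform context is drawn. During the remaining $H-H_0-1\ge H/2$ steps, no further absorption occurs and the absorbing state pays $1$ per step. All other rewards are zero.

Use the features $(1,e_b\otimes u/\sqrt j)/\sqrt2$, with one more coordinate for the absorbing state. For $|f|\le1$, this gives $\|\int f\,d\mu_h\|^2\le3+8ma^2/H^2\le d$.

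*Separation of values.* Let $\bar z_h$ be the average of $|z_{hbl}|$ over $b$ and $l$. Then
$$V^*=(H-H_0-1)\Big(1-\prod_h\big(1-\tfrac1H(\tfrac12+a\bar z_h)\big)\Big).$$
This is multilinear in the $\bar z_h$, with partial derivatives in $[a/4,a]$.

Compare two priors, under which all coordinates are drawn independently from $\rho_0$ or from $\rho_1$ of Fact 3. The two means of $V^*$ differ by at least $caH_0/K$, which exceeds $4\epsilon$ by the choice of $a$. By the Efron–Stein inequality, each standard deviation is at most $a\sqrt{H_0/(mj)}$. For $d\ge C$, this is at most $1/40$ of the gap. By Chebyshev's inequality, a successful estimator distinguishes the priors with error at most $0.11$ under each.

*Indistinguishability.* Fix all coordinates except one, $y=z_{hbl}$. Relative to $y=0$, the likelihood ratio of $n$ episodes is a polynomial
$$Q(y)=\prod_{e\le n}(1+y\zeta_e)=\sum_iq_iy^i .$$
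Here $\zeta_e=0$ unless episode $e$ visits context $b$ at step $h$. In that case,
$$\zeta_e=\frac{au_l}{jH}\cdot\frac{Y-p}{p(1-p)},$$
where $Y$ indicates absorption and $p\in[\frac1{4H},\frac3{4H}]$ is its mean when $y=0$.

Under $y=0$, the $\zeta_e$ are martingale differences. Each episode visits that context at step $h$ with probability at most $1/m$, so their conditional variances are at most $5a^2/(mj^2H)$. Put $J=5na^2/(mj^2H)$. For complex $y$ with $|y|=2$, it follows that $\mathbb E|Q(y)|^2\le e^{4J}$. Parseval's identity then gives $\mathbb E|q_i|\le e^{2J}2^{-i}$.

The first $K$ moments of $\rho_0$ and $\rho_1$ agree. Switching the prior of this one coordinate therefore changes the transcript law by at most $e^{2J}2^{-K}$ in total variation. There are at most $dH$ coordinates to switch. If $J\le K/8$, the total distance is at most $0.01$, a contradiction. Hence
$$n\ge\frac{Kmj^2H}{40a^2}\ge c\,\frac{dkH^3}{\epsilon^2\log(dH)} .\qquad∎$$

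## B CITED RESULTS

For a bounded set $S\subset\mathbb R^k$, let $\mathsf w(S)=\mathbb E\sup_{x\in S}\langle x,G\rangle$, where $G\sim\mathcal N(0,I_k)$.

**Fact 1** (Dvoretzky–Milman; Vershynin, 2018, Theorem 11.3.3). If $S\subseteq B^k$ is compact, convex and origin-symmetric, and $1\le j\le c\,\mathsf w(S)^2$, then some linear map $A$ satisfies $0.95B^j\subseteq AS\subseteq B^j$.

**Fact 2** (Talagrand's comparison inequality; Liaw et al., 2017, Theorem 4.1). Suppose a process on $S$ satisfies $\|X_x-X_y\|_{\psi_2}\le M\|x-y\|$. Then, with probability at least $1-e^{-t}$,
$$\sup_{x,y\in S}|X_x-X_y|\le CM\big(\mathsf w(S)+\sqrt t\,\operatorname{diam}S\big).$$

**Fact 3** (Cai and Low, 2011, Lemma 1, with Bernstein's bound on polynomial approximation of $|y|$). For every even $K\ge2$, there are probability measures $\rho_0,\rho_1$ on $[-1,1]$ whose first $K$ moments agree and which satisfy
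$$\int|y|\,d\rho_1-\int|y|\,d\rho_0\ge c/K .$$
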